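# Conditioning-Free iMuon: Optimal Stochastic Rates on Matrix Manifolds and the Bounded-Rank Variety

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intrinsic Muon (iMuon), due to Li et al., extends norm-constrained optimizers to matrix manifolds. However, its stochastic guarantee stops at a noise floor, and we show that its smoothness hypothesis excludes every convex loss that is nonconstant on the fixed-rank manifold. We remove both limitations. On the fixed-rank, SPD, Stiefel, and Grassmann manifolds, and for every unitarily invariant norm, minibatch and momentum variants converge under unbiased noise with a finite $p$-th moment, $1<p\le 2$. For matrices of rank at most $r$, we need only smoothness of the loss in the weight matrix. Accuracy $\epsilon$ then costs $O\big(L\Delta\epsilon^{-2}(1+r(\sigma/\epsilon)^{p/(p-1)})\big)$ samples, whatever the singular values of the iterates. For the spectral norm, we prove a matching lower bound for all randomized algorithms. We also attain this complexity for a stronger criterion that remains meaningful as the rank drops. The main tool is a linear maximization oracle (LMO) over the bounded-rank variety itself. We reduce its normal part exactly to a vector problem, and thereby solve it within a factor of four for every unitarily invariant norm.

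## 1. Introduction

Muon [2] and related optimizers [3] move a matrix parameter along the output of an LMO for a norm ball. Li et al. [1] carried this rule over to Riemannian matrix manifolds, with low-rank adaptation (LoRA) as the leading application. For a unitarily invariant norm $\varphi$, let $\mathcal S$ be the dual norm of the scaled gradient. Their deterministic and stochastic guarantees for iMuon [1, Theorems 5.3 and 5.7] are

$$\min_{t\le T}\mathcal S(x_t)\le\sqrt{\frac{2L_RC_\varphi\Delta}{T}},\qquad \min_{t\le T}\mathbb E\,\mathcal S(x_t)\le\sqrt{\frac{L_RC_\varphi\Delta}{2}}\,\frac{2+\ln T}{\sqrt T}+2\sigma. \tag{1}$$

Here $L_R$ is a retraction-smoothness constant, $C_\varphi$ is the squared Riemannian radius of the unit $\varphi$-ball, $\Delta$ bounds the initial suboptimality, and $\sigma$ is the noise level. Three obstacles separate (1) from a complexity theory for these problems.

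- **(O1) Noise floor.** The stochastic bound does not tend to zero and does not cover momentum. Both points are left open in [1].
- **(O2) Hidden conditioning.** On the fixed-rank manifold, $L_R$ must absorb a term proportional to $1/\sigma_r(X)$. No finite $L_R$ exists even for least squares (Proposition 3.1).
- **(O3) Spurious stationarity.** The Riemannian gradient can tend to zero along a sequence with a nonstationary limit [8]. For $f(X)=\frac12\|X-e_1e_1^\top\|_F^2$ and $r=1$, we have $\mathcal S(\delta e_2e_2^\top)=2\delta$, yet $0$ is not stationary.

Later work leaves these obstacles largely in place. The sharp stochastic rates for Muon [4, 5] concern unconstrained problems. The analysis of LoRA-TSD [6] assumes that the factors stay uniformly nondegenerate. The hybrid method of [7] avoids (O3), but its guarantee there is deterministic and asymptotic.

Our approach is to take steps that stay exactly on the bounded-rank variety and to measure their length in the ambient norm. The contributions are as follows.

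- **An LMO on the variety (Sections 3 and 4).** We maximize a linear function over the rank-$\le r$ matrices in a $\varphi$-ball, within a factor of four (Theorem 3.3). The solution is explicit for the spectral, Frobenius, and nuclear norms.
- **Convergence without a noise floor (Theorems 5.4 and 5.5).** On all four manifolds of [1], we replace $2\sigma$ by a term that vanishes under averaging, even for heavy-tailed noise.
- **Conditioning-free rates (Theorem 5.7).** Our main theorem resolves (O1)–(O3) together, with no assumption on the trajectory.
- **Optimality (Theorem 5.8).** For the spectral and Frobenius norms, the dependence on $L$, $\Delta$, $\sigma$, $\epsilon$, and $r$ cannot be improved.

## 2. Background and related work

We recall the framework of [1] (Section 2.1), and then discuss stochastic LMO methods (Section 2.2) and low-rank optimizers (Section 2.3).

### 2.1. The intrinsic LMO on matrix manifolds

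We identify $\varphi$ with its symmetric gauge function, normalize it by $\varphi(1,0,\dots,0)=1$, and apply it to smaller matrices by padding with zeros. Its dual is $\varphi^\circ$. Singular values $\sigma_i(\cdot)$ are in decreasing order, and $\prec_w$ denotes weak majorization. We use two classical facts [9, Chapters III–IV].

- **(F1)** $\langle A,B\rangle\le\sum_i\sigma_i(A)\sigma_i(B)$. For nonnegative vectors, $a\prec_w a'$ implies $\varphi(a)\le\varphi(a')$.
- **(F2)** For $r\times r$ matrices, $(\sigma_{r+1-i}(A)\sigma_i(B))_i\prec_w(\sigma_i(AB))_i\prec_w(\sigma_i(A)\sigma_i(B))_i$. The second relation also holds for rectangular matrices.

In [1], the tangent space at $x$ is scaled by the square root of the metric operator and split into $k$ matrix blocks $\mathcal Z_x^i$. One has $k=1$ on the SPD and Grassmann manifolds, and $k=2$ on the Stiefel and fixed-rank manifolds. If $H_x^i$ are the blocks of the scaled gradient, the criterion in (1) is

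$$\mathcal S(x)=\sum\nolimits_{i=1}^k\varphi^\circ(H_x^i).$$

For $H\in\mathcal Z^i_x$, [1, Proposition 3.4] provides $\operatorname{lmo}(H)\in\mathcal Z_x^i$ with $\varphi(\operatorname{lmo}(H))\le1$ and $\langle H,\operatorname{lmo}(H)\rangle=\varphi^\circ(H)$. For the spectral norm, this is the thin polar factor. We write $R_x^i(Z)$ for the retraction of the tangent vector whose scaled form is $Z$ in block $i$ and zero elsewhere. The hypothesis behind (1) is

$$f(R_x(\xi))\le f(x)+Df(x)[\xi]+\tfrac{L_R}{2}\|\xi\|_x^2\qquad\text{for all }x,\xi. \tag{2}$$

On the manifold $\mathcal M_r$ of $m\times n$ matrices $X=BA$ of rank $r$, the metric is $\|(\dot B,\dot A)\|_x^2=\|\dot BA\|_F^2+\|B\dot A\|_F^2$. The retraction used in [1] is $(B+\dot B,A+\dot A)$. With $U=B(B^\top B)^{-1/2}$ and $V=A^\top(AA^\top)^{-1/2}$, this gives

$$H^1_x=\nabla f(X)V,\quad H^2_x=U^\top\nabla f(X),\quad R^1_x(Z)=X+ZV^\top,\quad R_x^2(Z)=X+UZ. \tag{3}$$

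We use (3) on the whole variety $\mathcal M_{\le r}=\{X:\operatorname{rank}X\le r\}$. There, $U$ and $V$ are any matrices with $r$ orthonormal columns such that $X=UU^\top XVV^\top$. This covers the LoRA initialization $X=0$. If an output of rank exactly $r$ is required, one can take $X+\delta UV^\top$, whose criterion tends to $\mathcal S(X)$ as $\delta\to0$.

### 2.2. Stochastic norm-constrained optimizers

Zhang and Lin [4] and Hübler et al. [5] show that unconstrained Muon has optimal complexity $\Theta(\min\{m,n\}\epsilon^{-(3p-2)/(p-1)})$ under $p$-th moment noise. Our descent arguments follow the standard analysis of normalized methods [10] and the trust-region view of Muon [11]. Our momentum rule stays in one tangent space for several steps, as in the trivializations of [12].

Our lower bound adapts the chain constructions of [13, 14]. The idea of gaining a dimension factor by revealing one row or column at a time comes from the Euclidean lower bounds for Muon [4, 5].

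### 2.3. Optimizers for low-rank matrices

LoRA-Muon [15] uses a two-factor update closely related to iMuon. Wang et al. [16] obtain an $O(\epsilon^{-6})$ complexity for stochastic LoRA under mean-square smoothness. Their criterion is the gradient in the factors, which is not directly comparable with $\mathcal S$.

Moving one factor at a time is the retraction-free idea of Schneider and Uschmajew [17]. For exact gradients in Frobenius geometry, (O3) is avoided by second-order methods [8] and by rank reduction [18]. Stochastic methods based on projections or proximal steps for nonconvex sets appear in [19] and, for spectral updates, in [20]. We know of no earlier constant-factor solution of problem (4) below for general unitarily invariant norms.

## 3. The curved LMO

We first show why the two-factor step must be changed, and then construct its replacement.

### 3.1. Failure of retraction smoothness

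**Proposition 3.1.** *Equip $\mathcal M_r$ with the metric and retraction of Section 2.1.*

1. *If $f\in C^1(\mathbb R^{m\times n})$ satisfies (2), then $f(Y)\le f(0)$ for all $Y\in\mathcal M_r$. If $f$ is also convex, it is constant on $\mathcal M_r$.*
2. *Let $B_0=[I_r,0]^\top$, $A_0=[I_r,0]$, and $f(X)=\frac12\|X+B_0A_0\|_F^2$. For any step sizes, spectral iMuon started at $(B_0,A_0)$ satisfies $\mathcal S(x_t)\ge2r$ for as long as it is defined.*

See Appendix B.1 for the proof. The bounds (1) are correct under (2), but they give no guarantee for convex losses on $\mathcal M_r$.

### 3.2. Proposed LMO formulation

For $X\in\mathcal M_{\le r}$, a matrix $M$, and a radius $\eta>0$, define the *curved LMO* by

$$\mathcal G_\eta(X;M)=\frac1\eta\max\big\{\langle M,X-Y\rangle:\ Y\in\mathcal M_{\le r},\ \varphi(X-Y)\le\eta\big\}. \tag{4}$$

We call $\mathcal G_\eta(X)=\mathcal G_\eta(X;\nabla f(X))$ the *gap*. Problem (4) involves neither a factorization nor a retraction, but its feasible set is nonconvex.

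### 3.3. Exact reduction of the normal problem

Write $X=\sum_{i=1}^rs_iu_iv_i^\top$ with singular values in **increasing** order, $0\le s_1\le\dots\le s_r$. Let $U=[u_i]$, $V=[v_i]$, $P=UU^\top$, and $Q=VV^\top$. The normal part of $M$ is $N=(I-P)M(I-Q)$.

Put $\ell=\min\{r,m-r,n-r\}$. Let $\nu_1\ge\dots\ge\nu_\ell$ be the leading singular values of $N$, with singular vectors $\hat u_i\perp\operatorname{col}(U)$ and $\hat v_i\perp\operatorname{col}(V)$.

**Proposition 3.2 (Normal LMO).** *For every unitarily invariant $\varphi$, the value $\eta\,\mathcal G_\eta(X;N)$ equals*

$$\Lambda=\max\Big\{\sum_{i\le\ell}\nu_ic_iz_i:\ c\in[0,1]^\ell,\ z\ge0,\ \varphi(s_1c_1,\dots,s_\ell c_\ell,z_1,\dots,z_\ell)\le\eta\Big\}. \tag{5}$$

*If $(c,z)$ solves (5) and $\bar c_i=\sqrt{1-c_i^2}$, this value is attained at both of the matrices*

$$Y_\pm=\sum_{i\le\ell}(s_i\bar c_iu_i\mp z_i\hat u_i)(\bar c_iv_i\pm c_i\hat v_i)^\top+\sum_{i>\ell}s_iu_iv_i^\top. \tag{6}$$

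The proof is in Appendix B.2. The optimal move rotates the weakest singular directions of $X$ toward the strongest directions of $N$. To solve the full problem, we add the two blocks of the iMuon update, taken separately:

$$Y_1=X-\eta\operatorname{lmo}(MV)V^\top,\qquad Y_2=X-\eta\,U\operatorname{lmo}(U^\top M).$$

**Theorem 3.3 (Four candidates suffice).** *The matrices $Y_1,Y_2,Y_+,Y_-$ are feasible in (4). The largest value $\beta$ of $\langle M,X-Y\rangle$ among them satisfies*

$$\beta\ \le\ \eta\,\mathcal G_\eta(X;M)\ \le\ \eta\varphi^\circ(MV)+\eta\varphi^\circ(U^\top M)+\Lambda\ \le\ 4\beta .$$

**Corollary 3.4 (What the gap certifies).** *For every $X\in\mathcal M_{\le r}$,*

$$\mathcal S(X)\le2\,\mathcal G_\eta(X),\qquad\|\nabla f(X)\|_2\le\Big(6+\frac{8\sigma_r(X)}{\eta}\Big)\mathcal G_\eta(X).$$

Both are proved in Appendix B.3. The corollary addresses (O3). Suppose that $X_j\to\bar X$, $\eta_j\to0$, and $\mathcal G_{\eta_j}(X_j)=O(\eta_j)$. If $\bar X$ has rank $r$, the first inequality shows that its Riemannian gradient vanishes. Otherwise, the second gives $\nabla f(\bar X)=0$. In both cases $\bar X$ is Bouligand stationary on $\mathcal M_{\le r}$.

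## 4. Application of the curved LMO to standard norms

We now solve (5) for three norms. We assume $\nu_1>0$, since otherwise $\Lambda=0$, and read a quotient with denominator $s_i=0$ as $+\infty$.

**Spectral norm.** The constraints separate, so $z_i=\eta$ and $c_i=\min\{1,\eta/s_i\}$. Up to a factor of four, the gap is therefore $\mathcal S(X)+\sum_i\nu_i\min\{1,\eta/s_i\}$.

**Frobenius norm.** For fixed $d_i=c_iz_i$, the cost $s_i^2c_i^2+z_i^2$ is smallest at $c_i=\min\{1,\sqrt{d_i/s_i}\}$. There it equals $2s_id_i+(d_i-s_i)_+^2$, a convex function with derivative $2\max\{s_i,d_i\}$. The optimality conditions give $d_i=\lambda\nu_i$ if $\lambda\nu_i>s_i$, $d_i=0$ if $\lambda\nu_i<s_i$, and $d_i\in[0,s_i]$ in a tie. The multiplier $\lambda$ and the ties are set to make the constraint tight.

**Nuclear norm.** A budget $\eta_i=s_ic_i+z_i$ yields the value $\nu_i\max_{0\le c\le1}c(\eta_i-s_ic)$. This is convex in $\eta_i$, vanishes at zero, and is largest for $i=1$. The whole budget thus goes to the first index:

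$$c_1=\min\{1,\eta/(2s_1)\},\qquad z_1=\eta-s_1c_1. \tag{7}$$

**Implementation.** The candidates $Y_1,Y_2$ need only factor gradients. For $Y_\pm$, randomized subspace iteration [21] avoids forming $M$.

**Proposition 4.1.** *Accessing $M$ and $M^\top$ only through $O(\log n)$ products with matrices of at most $r$ columns, one can find a random feasible $Y$ with $\mathbb E\langle M,X-Y\rangle\ge\frac{\eta}{12}\mathcal G_\eta(X;M)$.*

The proof is in Appendix B.4.

**Algorithm 1.** Fix $x_0$, a radius $\eta$, integers $b,T\ge1$, and one of the following rules. Apply the rule for $t=0,\dots,T-1$, and return $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$. Each rule uses $bT$ samples in total.

- **Block.** Average $b$ stochastic scaled gradients at $x_t$ to get $\hat H$. Choose $i$ maximizing $\varphi^\circ(\hat H^i)$, and set $x_{t+1}=R^i_{x_t}(-\eta\operatorname{lmo}(\hat H^i))$.
- **Momentum.** Choose $i$ uniformly, and put $\hat f=f\circ R_{x_t}^i$ and $W_1=M_0=0$. For $j=1,\dots,b$, draw one stochastic gradient and update
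$$M_j=(1-\tfrac1j)M_{j-1}+\tfrac1j\widetilde\nabla\hat f(W_j),\qquad W_{j+1}=W_j-\tfrac\eta b\operatorname{lmo}(M_j).$$
Set $x_{t+1}=R_{x_t}^i(W_{b+1})$.
- **Curved** (on $\mathcal M_{\le r}$). Average $b$ stochastic gradients at $X_t$ to get $M$. Let $X_{t+1}$ be the best candidate of Theorem 3.3.

## 5. Convergence

We begin with general manifolds, and then turn to rank constraints and lower bounds. Throughout, $p\in(1,2]$, $\gamma=1-1/p$, and $f(x_0)-\inf f\le\Delta$, with the infimum over the feasible set. Constants in $O(\cdot)$ depend at most on $p$.

**Assumption 5.1 (Block smoothness).** For all $x$, $i$, and $Z\in\mathcal Z_x^i$, we have $f(R^i_x(Z))\le f(x)+\langle H^i_x,Z\rangle+\frac L2\varphi(Z)^2$.

**Assumption 5.2 (Noise).** Given the past, the error $E$ in each block of a stochastic gradient satisfies $\mathbb EE=0$ and $\mathbb E\varphi^\circ(E)^p\le\sigma^p$.

**Definition 5.3.** For a norm $\psi\le\varphi^\circ$ on a space of matrices, set

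$$\kappa=\max_{E\ne0}\frac{\psi(E)^2}{\|E\|_F^2}\cdot\max_{E\neq0}\frac{\|E\|_F^2}{\varphi^\circ(E)^2},\qquad\bar\sigma_b=\sigma\min\{1,3(\kappa/b)^\gamma\}.$$

For the block and momentum rules, we take $\psi=\varphi^\circ$ and the supremum of $\kappa$ over all blocks.

If the matrices in each block have at most $q$ singular values, then $\kappa\le q$ for every $\varphi$. This follows from John's theorem, because the John ellipsoid of a symmetric gauge on $\mathbb R^q$ is a Euclidean ball. Moreover, $\kappa=1$ for the Frobenius norm and $\kappa\le C_\varphi$ for the spectral norm.

**Theorem 5.4 (Block iMuon).** *Under Assumptions 5.1 and 5.2, the block rule with $\eta=\sqrt{2\Delta/(LT)}$ satisfies*

$$\mathbb E\,\mathcal S(\hat x)\le k\sqrt{2L\Delta/T}+k(k+1)\bar\sigma_b .$$

The proof, in Appendix B.5, also allows the whole scaled tangent space to be treated as one block with the norm $\max_i\varphi(Z_i)$. Then the rule is minibatch iMuon, and (2) gives Assumption 5.1 with $L=L_RC_\varphi$. The bound becomes

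$$\sqrt{2L_RC_\varphi\Delta/T}+2\sigma\min\{1,3(\kappa/b)^\gamma\}.$$

For $b=1$, this recovers (1) with a constant step and no logarithm. As $b$ grows, the floor vanishes.

**Theorem 5.5 (Momentum iMuon).** *Let $\eta=\sqrt{\Delta/(LT)}$. Suppose that, for $\varphi(W)\le\eta$, every pullback $\hat f=f\circ R_x^i$ is $C^1$ with $\varphi^\circ(\nabla\hat f(W)-\nabla\hat f(0))\le L\varphi(W)$, and that its stochastic gradients satisfy Assumption 5.2. Then the momentum rule satisfies*

$$\mathbb E\,\mathcal S(\hat x)\le2k\sqrt{L\Delta/T}+12k\sigma(\kappa/b)^\gamma .$$

This is also proved in Appendix B.5. On $\mathcal M_{\le r}$, the smoothness hypotheses of both theorems follow from smoothness of the loss alone. Let

$$\psi_r(E)=\max\{\langle E,D\rangle:\operatorname{rank}D\le2r,\ \varphi(D)\le1\}.$$

**Assumption 5.6 (Ambient model).** The loss is $C^1$, and $\psi_r(\nabla f(X+D)-\nabla f(X))\le L\varphi(D)$ whenever $X\in\mathcal M_{\le r}$ and $\operatorname{rank}D\le2r$. Given the past, each stochastic gradient error $E\in\mathbb R^{m\times n}$ has $\mathbb EE=0$ and $\mathbb E\varphi^\circ(E)^p\le\sigma^p$.

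The smoothness condition holds if $\nabla f$ is $L$-Lipschitz from $\varphi$ to $\varphi^\circ$. It also holds with $L=2rL_F$ if $\nabla f$ is $L_F$-Lipschitz in the Frobenius norm.

**Theorem 5.7 (Conditioning-free rates).** *Let Assumption 5.6 hold, and let $X_0\in\mathcal M_{\le r}$ be arbitrary. Let $0<\epsilon\le\sqrt{L\Delta}$.*

*(a) For every $\varphi$, the block and momentum rules achieve $\mathbb E\,\mathcal S(\hat X)\le\epsilon$ with*

$$O\Big(\frac{L\Delta}{\epsilon^2}\Big(1+\kappa\Big(\frac\sigma\epsilon\Big)^{p/(p-1)}\Big)\Big) \tag{8}$$

*samples, where $\kappa\le r$. They use only factor gradients and $O((m+n)r)$ memory. The noise condition is needed only for $EV$ and $U^\top E$.*

*(b) Define $\kappa$ with $\psi=\psi_r$ on $\mathbb R^{m\times n}$, so that $\kappa\le2r$ for the spectral norm and $\kappa=1$ for the Frobenius norm. The curved rule satisfies*

$$\mathbb E\,\mathcal G_\eta(\hat X)\le\frac{4\Delta}{\eta T}+2L\eta+5\bar\sigma_b. \tag{9}$$

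*In particular, take $\eta=\epsilon/(8L)$, $T=\lceil128L\Delta/\epsilon^2\rceil$, and $b=1+\lfloor\kappa(30\sigma/\epsilon)^{1/\gamma}\rfloor$. Then the number of samples is (8), and*

$$\mathbb E\,\mathcal G_\eta(\hat X)\le\epsilon,\qquad\mathbb E\,\mathcal S(\hat X)\le2\epsilon,\qquad\mathbb E\,\frac{\|\nabla f(\hat X)\|_2}{6\epsilon+64L\sigma_r(\hat X)}\le1 .$$

The proof is in Appendix B.6. The last inequality has the form of the certificate that [8] derives from approximate second-order criticality. If Proposition 4.1 replaces Theorem 3.3, the same proof gives (9) with its right side tripled.

**Theorem 5.8 (Lower bound).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n=2r$ and $\epsilon^2\le c_0L\Delta$. Put $h=2r$ if $\varphi$ is the spectral norm, and $h=1$ otherwise. Let $\mathcal N$ be an integer such that either $\mathcal N\le c_0L\Delta/\epsilon^2$, or*

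$$\sigma\ge C_0\epsilon\quad\text{and}\quad\mathcal N\le c_0\,h\,\frac{L\Delta}{\epsilon^2}\Big(\frac{\sigma}{C_0\epsilon}\Big)^{p/(p-1)}.$$

*Then there exist $m$ and $X_0\in\mathcal M_r$ for which the following holds. Consider any randomized algorithm that makes $\mathcal N$ queries in $\mathbb R^{m\times n}$, each returning the exact function value and a fresh stochastic gradient. On some instance satisfying Assumption 5.6 and $f(X_0)-\inf f\le\Delta$, its output satisfies*

$$\mathbb E\min_{V^\top V=I_r}\varphi^\circ\big(\nabla f(\hat X)V\big)\ge2\epsilon .$$

The proof is in Appendix B.7. The minimum is at most $\mathcal S(\hat X)$ and at most $\mathcal G_\eta(\hat X)$. Hence, for $\sigma\ge C_0\epsilon$ and in the worst case over $m$ and $n$, the spectral-norm complexity of both criteria is

$$\Theta\Big(r\,L\Delta\,\sigma^{\frac p{p-1}}\,\epsilon^{-\frac{3p-2}{p-1}}\Big).$$

**Remark 5.9.** The minimum is also at most $\varphi^\circ(\nabla f(\hat X))$, so the theorem covers unconstrained problems. There, the matching lower bound of [5] is for zero-respecting algorithms, and that of [4] excludes function values and leaves their inclusion open. Theorem 5.8 has neither restriction, but needs a much larger $m$ than [4].

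## 6. Conclusion

Averaging removes the noise floor of iMuon on all four of its manifolds. Under a rank constraint, steps that stay on the variety also remove the dependence on conditioning. The resulting spectral-norm complexity is optimal, and equals that of unconstrained Muon with $r$ in place of $\min\{m,n\}$. The curved LMO attains it while also excluding spurious stationarity. Appendix A lists what remains open.

## Appendix A. Limitations

Our parameters depend on the horizon and the problem constants. Removing the floor uses unbiasedness, which (1) does not require. Our momentum is restarted every $b$ steps, and we do not analyze the transported momentum used in the experiments of [1].

For a general $\varphi$, problem (5) need not be convex, and we solve it explicitly only for three norms. The lower bound uses $n=2r$ and large $m$. We claim sharpness in $r$ only for the spectral and Frobenius norms, and prove no lower bound on the other three manifolds. We report no experiments.

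## Appendix B. Proofs of Main Results

### B.1. Proof of Proposition 3.1

For part 1, let $Y=BA\in\mathcal M_r$. Apply (2) at $x=(\delta B,\delta A)$ with $\xi=(1-\delta)(B,A)$. The retraction gives $Y$, so

$$f(Y)\le f(\delta^2Y)+2\delta(1-\delta)\langle\nabla f(\delta^2Y),Y\rangle+L_R\,\delta^2(1-\delta)^2\|Y\|_F^2 .$$

Letting $\delta\to0$ yields $f(Y)\le f(0)$. If $f$ is convex, then $2f(0)\le f(Y)+f(-Y)$, which forces $f(Y)=f(0)$.

For part 2, suppose $(B_t,A_t)=a_t(B_0,A_0)$ with $a_t\ne0$. Then $\nabla f(X_t)=(1+a_t^2)B_0A_0$. The unit-radius iMuon direction of [1, Corollary 4.1] is

$$\big(\operatorname{lmo}(H^1)(A_tA_t^\top)^{-1/2},\ (B_t^\top B_t)^{-1/2}\operatorname{lmo}(H^2)\big)=a_t^{-1}(B_0,A_0).$$

The next iterate therefore has the same form. By induction, $\mathcal S(x_t)=2r(1+a_t^2)\ge 2r$. ∎

### B.2. Proof of Proposition 3.2

*Step 1: Attainment.* Let $(c,z)$ be feasible in (5), and fix a sign. Put $w_i=\bar c_iv_i\pm c_i\hat v_i$ and $w_i'=c_iv_i\mp\bar c_i\hat v_i$. These $2\ell$ vectors are orthonormal, and $v_i=\bar c_iw_i+c_iw_i'$. Hence

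$$X-Y_\pm=\sum_{i\le\ell}\big(s_ic_i\,u_iw_i'^\top\pm z_i\,\hat u_iw_i^\top\big). \tag{10}$$

This is a singular value decomposition, so $\varphi(X-Y_\pm)\le\eta$. By (6), $Y_\pm$ has rank at most $r$. Finally, $\langle N,X-Y_\pm\rangle=\sum_i\nu_ic_iz_i$.

*Step 2: Splitting a feasible point.* Conversely, let $Y$ be feasible in (4), and put $D=X-Y$. Choose an orthogonal projector $\Pi=WW^\top$, with $W^\top W=I_r$, such that $Y\Pi=Y$. Define

$$D_1=PD(I-\Pi)=X(I-\Pi),\qquad D_2=(I-P)D\Pi=(I-P)D.$$

The matrices $2P-I$ and $2\Pi-I$ are orthogonal, and

$$D_1+D_2=\tfrac12\big(D-(2P-I)D(2\Pi-I)\big).$$

Thus $\varphi(D_1+D_2)\le\eta$. Since $D_1$ and $D_2$ have orthogonal column spaces and orthogonal row spaces, the nonzero singular values of their sum are those of $D_1$ together with those of $D_2$.

*Step 3: Principal angles.* Let $C=V^\top W$. Then

$$V^\top(I-\Pi)V=I-CC^\top,\qquad W^\top(I-Q)W=I-C^\top C.$$

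As $C$ is square, these matrices have the same eigenvalues $c_1^2\ge\dots\ge c_r^2$, with $c_i\in[0,1]$. In particular, $\sigma_i(\Pi(I-Q))=c_i$. Put $z_i=\sigma_i(D_2)$.

*Step 4: Feasibility.* The nonzero singular values of $D_1$ are those of $\operatorname{diag}(s)(I-CC^\top)^{1/2}$. Since $s$ is increasing and $c$ is decreasing, (F2) gives $(s_ic_i)_{i\le r}\prec_w(\sigma_i(D_1))_{i\le r}$. Weak majorization is preserved when we append $z$ to both sides, and when we replace entries on the left by zero. By (F1) and Step 2, $(c_i,z_i)_{i\le\ell}$ is feasible in (5).

*Step 5: Objective.* We have $(I-P)D(I-Q)=D_2\,\Pi(I-Q)$, and this matrix has rank at most $\ell$. By (F1), (F2), and summation by parts against the decreasing sequence $\nu$,

$$\langle N,D\rangle\le\sum_{i\le\ell}\nu_i\,\sigma_i\big(D_2\,\Pi(I-Q)\big)\le\sum_{i\le\ell}\nu_iz_ic_i\le\Lambda.\qquad∎$$

### B.3. Proofs of Theorem 3.3 and Corollary 3.4

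Since $Y_1=Y_1Q$ and $Y_2=PY_2$, both have rank at most $r$ and are feasible. Their values are $\beta_1=\eta\varphi^\circ(MV)$ and $\beta_2=\eta\varphi^\circ(U^\top M)$. The matrices $Y_\pm$ are feasible by Proposition 3.2. This gives the first inequality.

Next, decompose

$$M=MQ+PM(I-Q)+N. \tag{11}$$

Against any feasible $X-Y$, the three terms contribute at most $\beta_1$, $\beta_2$, and $\Lambda$. This gives the second inequality.

By (10), the average of $X-Y_+$ and $X-Y_-$ is $D_0+\sum_ic_iz_i\hat u_i\hat v_i^\top$, where $D_0=\sum_{i\le \ell} s_ic_i^2u_iv_i^\top$. Since $D_0=D_0Q$ and $\varphi(D_0)\le\eta$, we have $\langle M,D_0\rangle\ge-\beta_1$. Thus $\beta\ge\Lambda-\beta_1$, and so

$$\Lambda\le2\beta. \tag{12}$$

It follows that $\beta_1+\beta_2+\Lambda\le4\beta$, which proves the theorem.

For the corollary, take $M=\nabla f(X)$ and write $\mathcal G=\mathcal G_\eta(X)$. Then $\mathcal S(X)=(\beta_1+\beta_2)/\eta\le2\mathcal G$. If $N\neq0$, the point (7) is feasible for every normalized $\varphi$, because $\varphi\le\|\cdot\|_1$ on vectors. It has $z_1\ge\eta/2$, so (12) gives

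$$\tfrac\eta2\,\nu_1\min\{1,\eta/(2s_1)\}\le\Lambda\le2\eta\,\mathcal G.$$

Hence $\|N\|_2\le(4+8s_1/\eta)\mathcal G$ in all cases. By (11), $\|M\|_2\le\mathcal S(X)+\|N\|_2$. Since $s_1=\sigma_r(X)$, the corollary follows. ∎

### B.4. Proof of Proposition 4.1

We may assume $\ell\ge1$. Let $\Omega\in\mathbb R^{n\times\ell}$ be standard Gaussian, $\theta=(8n^{5/2})^{-1}$, and $q=\lceil\log_2(1/\theta)\rceil$. Take an $\ell$-dimensional subspace $\mathcal V\subseteq\operatorname{col}(V)^\perp$ containing the range of $(N^\top N)^q\Omega$. In (5) and (6), use the singular values $\nu_i'$ and singular vectors of $N|_{\mathcal V}$. Return the best of the four candidates.

Let $\Omega_1$ be the $\ell\times\ell$ Gaussian matrix with rows $\hat v_i^\top\Omega$. With probability at least $3/4$, each row is at distance at least $1/(4\ell)$ from the span of the others, and then $\sigma_\ell(\Omega_1)\ge1/(4\ell^{3/2})$. With probability at least $3/4$, $\|\Omega\|_F\le2n$. So $\sigma_\ell(\Omega_1)\ge\theta\|\Omega\|_2$ with probability at least $1/2$. Assume this event.

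Fix $i$ with $\nu_i>0$. The vectors $y=\Omega w$ with $\Omega_1w$ supported on the first $i$ coordinates form an $i$-dimensional space. For such $y\ne0$, the sequence $\mu_j=y^\top(N^\top N)^jy$ is positive and log-convex. Therefore

$$\frac{\mu_{2q+1}}{\mu_{2q}}\ge\Big(\frac{\mu_{2q+1}}{\mu_0}\Big)^{1/(2q+1)}\ge\nu_i^2\,\theta^{2/(2q+1)}\ge\frac{\nu_i^2}4 .$$

The Courant–Fischer theorem, applied to the vectors $(N^\top N)^qy\in\mathcal V$, gives $\nu_i'\ge\nu_i/2$.

Feasibility and (12) use only that the chosen vectors are orthonormal, are orthogonal to $U$ and $V$, and have the stated values of $\hat u_i^\top N\hat v_i$. Thus $\Lambda\le4\beta$ on our event, and $\eta\mathcal G_\eta(X;M)\le6\beta$. Since $\beta\ge0$ always, the claim follows. ∎

### B.5. Proofs of Theorems 5.4 and 5.5

**Lemma B.1.** *If $E_1,\dots,E_b$ are martingale differences with $\mathbb E\varphi^\circ(E_j)^p\le\sigma^p$, then $\mathbb E\,\psi(\frac1b\sum_jE_j)\le\bar\sigma_b$.*

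*Proof.* The bound $\sigma$ follows from the triangle inequality. For the other bound, let $\sigma,\lambda>0$, and put $E_j'=E_j\mathbf 1\{\varphi^\circ(E_j)\le\lambda\}$ and $E_j''=E_j-E'_j$. Subtract the conditional mean from each part, which leaves their sum unchanged.

The centered $E'_j$ are orthogonal in $L^2$ for the Frobenius inner product, and centering does not increase their second moments. Their sum therefore has expected $\psi$-norm at most

$$\Big(\kappa\sum\nolimits_j\mathbb E\varphi^\circ(E_j')^2\Big)^{1/2}\le(\kappa b\lambda^{2-p}\sigma^p)^{1/2}.$$

The centered $E_j''$ contribute at most $2\sum_j\mathbb E\varphi^\circ(E_j'')\le2b\lambda^{1-p}\sigma^p$. With $\lambda=\sigma(b/\kappa)^{1/p}$, the total is $3b\sigma(\kappa/b)^\gamma$. ∎

*Proof of Theorem 5.4.* Condition on the past at step $t$, and put $\delta_j=\varphi^\circ(\hat H^j-H^j)$. Let $i$ be the chosen block, and let $i^*$ maximize $\varphi^\circ(H^j)$. Then

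$$\langle H^i,\operatorname{lmo}(\hat H^i)\rangle\ge\varphi^\circ(\hat H^i)-\delta_i\ge\varphi^\circ(\hat H^{i^*})-\delta_i\ge\mathcal S(x_t)/k-\delta_{i^*}-\delta_i .$$

Lemma B.1 gives $\mathbb E\delta_{i^*}\le\bar\sigma_b$ and $\mathbb E\delta_i\le\sum_j\mathbb E\delta_j\le k\bar\sigma_b$. By Assumption 5.1,

$$\mathbb Ef(x_{t+1})\le f(x_t)-\frac\eta k\mathcal S(x_t)+(k+1)\eta\bar\sigma_b+\frac{L\eta^2}2 .$$

Taking total expectations and summing over $t$ gives

$$\mathbb E\mathcal S(\hat x)\le k\Big(\frac\Delta{\eta T}+\frac{L\eta}2+(k+1)\bar\sigma_b\Big).$$

Substituting $\eta$ completes the proof. ∎

*Proof of Theorem 5.5.* Condition on the past and on $i$, and put $H=\nabla\hat f(0)=H^i_{x_t}$. The matrix $M_j$ is the mean of the first $j$ stochastic gradients, and $\varphi(W_l)\le\eta(l-1)/b$ for every $l$. By smoothness and Lemma B.1,

$$\mathbb E\varphi^\circ(M_j-H)\le\frac{L\eta(j-1)}{2b}+3\sigma(\kappa/j)^\gamma .$$

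Since $\gamma\le1/2$, the average of the right side over $j\le b$ is at most $L\eta/4+6\sigma(\kappa/b)^\gamma$. Also, $\langle H,\operatorname{lmo}(M_j)\rangle\ge\varphi^\circ(H)-2\varphi^\circ(M_j-H)$. Integrating the smoothness bound from $0$ to $W_{b+1}$ now gives

$$\mathbb Ef(x_{t+1})\le f(x_t)+\mathbb E\langle H,W_{b+1}\rangle+\frac{L\eta^2}{2}\le f(x_t)-\eta\varphi^\circ(H)+L\eta^2+12\eta\sigma(\kappa/b)^\gamma .$$

Averaging over $i$ replaces $\varphi^\circ(H)$ by $\mathcal S(x_t)/k$. Sum over $t$ and substitute $\eta$. ∎

### B.6. Proof of Theorem 5.7

For $X\in\mathcal M_{\le r}$ and $\operatorname{rank}D\le2r$, integrating Assumption 5.6 along the segment gives

$$f(X+D)\le f(X)+\langle\nabla f(X),D\rangle+\tfrac L2\varphi(D)^2. \tag{13}$$

*Part (a).* The maps in (3) are affine and take values in $\mathcal M_{\le r}$. Moreover, $\varphi(ZV^\top)=\varphi(Z)$ and $\varphi(UZ)=\varphi(Z)$. So (13) implies Assumption 5.1. Since $\varphi^\circ(EV)$ and $\varphi^\circ(U^\top E)$ are at most $\psi_r(E)\le\varphi^\circ(E)$, Assumption 5.2 and the hypotheses of Theorem 5.5 also hold.

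The proofs in Appendix B.5 use only these inequalities, so they apply at rank-deficient points as well. We have $k=2$ and $\kappa\le r$. Taking $T=O(L\Delta/\epsilon^2)$ and $b=O(1+\kappa(\sigma/\epsilon)^{1/\gamma})$ gives (8). The two blocks in (3) are factor gradients at the factorizations $(XV,V^\top)$ and $(U,U^\top X)$, so only matrices with $O((m+n)r)$ entries are stored.

*Part (b).* For the spectral norm, $\psi_r\le\sqrt{2r}\|\cdot\|_F$ and $\|\cdot\|_F\le\varphi^\circ$, so $\kappa\le2r$. For the Frobenius norm, both maxima in Definition 5.3 equal one.

Let $E=M-\nabla f(X_t)$. Every feasible displacement in (4) has rank at most $2r$, so $\mathcal G_\eta(X_t;M)\ge\mathcal G_\eta(X_t)-\psi_r(E)$. By Theorem 3.3,

$$\langle\nabla f(X_t),X_t-X_{t+1}\rangle\ge\frac\eta4\mathcal G_\eta(X_t;M)-\eta\psi_r(E)\ge\frac\eta4\mathcal G_\eta(X_t)-\frac{5\eta}4\psi_r(E).$$

Insert this into (13), apply Lemma B.1, and sum over $t$ to obtain (9). With the stated parameters, its three terms are at most $\epsilon/4$, $\epsilon/4$, and $\epsilon/2$. Corollary 3.4 gives the remaining claims. ∎

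### B.7. Proof of Theorem 5.8

*Step 1: A chain with hidden directions.* Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put $\Phi(y)=\pi+2\arctan y$ and

$$\chi(y,y')=\Psi(-y)\Phi(-y')-\Psi(y)\Phi(y').$$

Then $|\chi|\le2\pi$, and its first and second derivatives are bounded. Both partial derivatives are nonpositive, and both vanish if $|y|\le\frac12$. If $|y|\ge1$ and $|y'|\le1$, then $\partial_{y'}\chi\le-1$.

Split $\mathbb R^{Kd}$ into $K$ blocks of dimension $d$. Let $o_1,\dots,o_K$ be independent uniform unit vectors, one in each block. Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$, and let $\Gamma(x)=\vartheta(\|x\|^2/\rho^2)x$. With $y_0=1$ and $y_i=\langle o_i,\Gamma(x)\rangle$, define

$$\chi_i(x)=\chi(y_{i-1},y_i),\qquad F(x)=\sum_{i=1}^K\chi_i(x)+\tfrac14\|x\|^2 .$$

As a function of $y$, the sum has a gradient of norm $O(\sqrt K)$ and a tridiagonal Hessian of norm $O(1)$. Also $\|\Gamma\|\le2\rho$, $\|D\Gamma\|=O(1)$, and $\|D^2\Gamma\|=O(1/\rho)$.

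Take $\rho$ to be a large absolute multiple of $\sqrt K$, so that $\|\sum_i\nabla\chi_i\|\le(\rho-1)/2$. Then $\nabla F$ is $C_1$-Lipschitz and $\|\nabla\chi_i\|\le C_2$, for absolute constants $C_1,C_2$. Moreover, $F(0)-\inf F\le4\pi K$, and

$$|y_K|<1\ \Longrightarrow\ \|\nabla F(x)\|\ge\tfrac12. \tag{14}$$

For $\|x\|>\rho$, (14) follows from the choice of $\rho$. For $\|x\|\le\rho$, we have $\Gamma(x)=x$ and $D\Gamma(x)=I$. The first $i\ge1$ with $|y_i|<1$ then satisfies $\langle o_i,\nabla F(x)\rangle\le-1+y_i/2\le-\frac12$.

*Step 2: The matrix instance.* Let $m=nKd+r$, and let $X_0$ be a rank-$r$ matrix supported on the last $r$ rows. Let $x^{(l)}\in\mathbb R^{Kd}$ be the $l$-th segment of $Kd$ entries in column $l$ of $X$. Divide the $n$ columns into $h$ equal groups, and let $x_a$ be the mean of $x^{(l)}$ over group $a$.

Let $\omega=\varphi^\circ(1,\dots,1)$, with $n$ ones. For independent copies $F_1,\dots,F_h$ of $F$, set

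$$f(X)=\frac{g\lambda n}{h}\sum_{a=1}^hF_a(x_a/\lambda),\qquad g=\frac{16\epsilon}\omega,\quad\lambda=\frac{C_1g\omega^2}{nL},\quad K=\Big\lfloor\frac{L\Delta}{1024\pi C_1\epsilon^2}\Big\rfloor .$$

Suppose that each column $l$ of a matrix $W$ is zero outside its $l$-th segment, where it equals a vector $w_a$ depending only on the group $a$ of $l$. The columns are then orthogonal. For both choices of $h$, this gives

$$\varphi^\circ(W)=\frac\omega h\sum\nolimits_a\|w_a\|. \tag{15}$$

Pairing $X$ with such a matrix supported on one group gives $\|x_a\|\le\frac\omega n\varphi(X)$.

The gradient $\nabla f(X)$ has this form, with $w_a=g\nabla F_a(x_a/\lambda)$. It is therefore Lipschitz from $\varphi$ to $\varphi^\circ$ with constant $C_1g\omega^2/(n\lambda)=L$. Also, $f(X_0)-\inf f\le4\pi Kng\lambda\le\Delta$.

*Step 3: The oracle.* For a given chain, let $j\ge0$ be the largest index with $|y_j|>\frac12$, and put $\chi_{K+1}=0$. Then $\nabla\chi_i=0$ for $i>j+1$. The oracle replaces $\nabla F_a$ by

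$$\frac x2+\sum_{i\le j}\nabla\chi_i+\frac{\zeta_a}{q}\nabla\chi_{j+1}, \tag{16}$$

where $\zeta_a\in\{0,1\}$ has mean $q$ and is drawn afresh at each query. This estimate is unbiased.

In the first case of the theorem, take $\zeta_a=q=1$, so that there is no noise. In the second case, put $C_0=32C_2$, $\theta=(C_0\epsilon/\sigma)^{1/\gamma}$, and $q=\theta/h$. With probability $\theta$, set $\zeta_a=1$ for exactly one uniformly random group. Otherwise, set all $\zeta_a=0$. By (15), the error satisfies

$$\varphi^\circ(E)\le16C_2\epsilon\big(1+\theta^{-1}\mathbf 1\{\zeta\ne0\}\big).$$

Its $L^p$ norm is at most $32C_2\epsilon\,\theta^{-\gamma}=\sigma$. Thus Assumption 5.6 holds. For small enough $c_0$, both cases give $K\ge1$ and $\mathcal Nq\le K/8$.

*Step 4: Each chain is unlikely to be completed.* We first record a consequence of rotation invariance. Let $o$ be uniform on the unit sphere of $\mathbb R^d$. Let $w_1,\dots,w_J$, with $J\le d$, be chosen successively as functions of the earlier values $\langle o,w_s\rangle$. Then the projection of $o$ onto their span has expected squared norm at most $J/d$.

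To see this, use Gram–Schmidt, adding vectors if necessary, to make the $w_s$ orthonormal. Given the earlier values, the component of $o$ orthogonal to the earlier vectors is uniform on a sphere. By induction, the $J$ values are distributed as the first $J$ coordinates of $o$.

Now fix a chain $a$, and regard the output as query $\mathcal N+1$. Let $\tau_t$ be the number of queries before query $t$ with $\zeta_a=1$. Consider a modified run in which, for this chain, (16) uses $\min\{j,\tau_t\}$ in place of $j$.

Fix $i$. Condition on the algorithm's random seed, on all the $\zeta$'s, and on all hidden vectors other than $o_i$. In the modified run, an answer to a query $s$ with $\tau_{s+1}<i$ depends on $o_i$ only through the number $y_i$. This includes the exact function value.

The observation above thus applies to the $i$-th blocks of $\Gamma(x_a/\lambda)$ at all queries $t$ with $\tau_t<i$. These vectors have norm at most $2\rho$. By Markov's inequality, the probability that $|y_i|>\frac12$ at any such query is at most $16\rho^2(\mathcal N+1)/d$.

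Choose $d\ge128\rho^2K(\mathcal N+1)$ and take a union bound over $i$. With probability at least $7/8$, the modified run has $j\le\tau_t$ at every query. On this event, it coincides with the true run by induction on $t$. Also, $\Pr(\tau_{\mathcal N+1}\ge K)\le\mathcal Nq/K\le1/8$. Hence, with probability at least $3/4$, the true output has $|y_K|\le\frac12$ in chain $a$.

*Step 5: Bounding all row spaces at once.* Let $g_l$ be the norm of column $l$ of $\nabla f(\hat X)$, and let $n_0$ be the number of columns with $g_l<g/2$. By (14) and Step 4, $\mathbb En_0\le n/4=r/2$.

Let $O$ be obtained from $\nabla f(\hat X)$ by normalizing its nonzero columns, so that $\|O\|_2\le1$. If $V^\top V=I_r$, the squared row norms of $V$ are at most $1$ and sum to $r$. Therefore

$$\|\nabla f(\hat X)V\|_*\ge\langle\nabla f(\hat X)V,OV\rangle=\sum_lg_l\|V_{l,:}\|^2\ge\frac g2(r-n_0).$$

Averaging a vector of singular values over all permutations shows that $\varphi^\circ\ge\frac\omega n\|\cdot\|_*$. It follows that

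$$\mathbb E\min_V\varphi^\circ\big(\nabla f(\hat X)V\big)\ge\frac\omega n\cdot\frac{gr}4=2\epsilon .$$

This expectation includes the hidden vectors, so some fixed choice of them gives the required instance. ∎
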